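\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\zig}[1]{\rightsquigarrow_{#1}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\Mon}{\mathrm{Mon}}
\newcommand{\marr}[1]{\overset{#1}{\to}}
\newcommand{\rn}[1]{\mbox{\sc #1}}

\begin{document}

\title{Completeness for Inequational Reasoning in\\ Full Higher-Order Structures over Arbitrary Preorders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moss and Icard studied five rules for inequalities between variable-free applicative terms whose constants may be declared monotone or antitone. They conjectured that these rules are complete for full type hierarchies over arbitrary preorders. Their own theorem needs further rules, and it assumes that the base preorders are weakly complete, meaning that pairs have upper and lower bounds. We prove the conjecture, and we allow a polarity in every argument place. One fixed hierarchy suffices for all countable signatures, and hierarchies of finite preorders suffice for finite sets of hypotheses. In the original language, consequence from finitely many hypotheses is coNP-complete. We also consider types whose arrows are marked as monotone or antitone. If terms of differently marked types may be compared, then consequence in full hierarchies is not compact, even over weakly complete base preorders. In that setting no finitary calculus is sound and complete for arbitrary sets of hypotheses.
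\end{abstract}

\section{Introduction}

\paragraph{Tonoids and full structures}
A tonoid in the sense of Dunn~\cite{Dunn} is a poset with operations that preserve or reverse the order in each argument. Reasoning with such operations at higher types is a basic part of natural language inference~\cite{IM14}. The intended models are the \emph{full} structures: one chooses a preorder for each base type, and a function type denotes the set of all functions, ordered pointwise. For equations in the simply typed lambda calculus, Friedman~\cite{Friedman} proved completeness for full structures, and Statman~\cite{Statman} showed that finite base sets are enough. This paper proves the corresponding results for inequalities between applicative terms without variables.

\paragraph{The theorem of Moss and Icard}
The natural calculus for these inequalities has the five rules in Figure~\ref{fig-rules}. Moss and Icard~\cite[Section 3.4]{MI} proved completeness for the full structures whose base preorders are \emph{weakly complete}: any two elements have a common upper bound and a common lower bound. Their calculus has six additional rules, which hold because of that restriction. They left two problems~\cite[Section 5]{MI}. The first is their conjecture that the five rules alone are complete for all full structures. The second concerns the richer types of~\cite{IM14}, whose arrows carry monotonicity marks. There they expected completeness for full structures, at least over weakly complete preorders.

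\paragraph{What is proved here}
Our main result, Theorem~\ref{thm-main}, proves the conjecture, for arbitrary signatures and arbitrary sets of hypotheses. Constants may have polarities in all argument places, as the operations of a tonoid do; in~\cite{MI} only the first place has one. The theorem also supplies a single hierarchy that works for every countable signature, and finite countermodels when the hypotheses are finite.

The difficulty is that a full structure must define each function at points which no term names. Moss and Icard do this with joins, after embedding the preorders of terms in complete preorders. But a completion adds common bounds, and the language detects them. In fact it detects zigzags $x_0\leq x_1\geq x_2\leq\cdots$ of every length (Example~\ref{ex-alt}). We use embeddings that create no new zigzags between terms. Their targets are products of fences, which have an extension property that can replace joins. The main step shows that such embeddings can be carried up the type hierarchy.

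Section~\ref{sec-var} first treats posets and polarity assertions. It then shows that, in the language of~\cite{MI}, consequence from finitely many hypotheses is coNP-complete. Finally it takes up the second problem. Completeness extends to marked types when application and comparison require types to match exactly. When differently marked types may be compared, compactness fails, even with weakly complete base preorders (Theorem~\ref{thm-noncompact}). So for arbitrary sets of hypotheses, and with weak completeness imposed on the base types, the expected theorem is false for every finitary calculus.

\paragraph{Related work}
From~\cite{MI} we take the plan of the completeness proof: a recursion on types, an extension lemma at each step, and fresh constants to reflect the order. That paper also shows that the calculus becomes incomplete if variables and substitution are added. The word-valued zigzag distance and its connection with products of fences come from the theory of retracts of ordered sets, developed by Quilliot~\cite{Quilliot}, Nevermann and Rival~\cite{NR}, and Jawhari, Misane and Pouzet~\cite{JMP}; see also~\cite{BPS}. The facts in Section~\ref{sec-fences} are versions of their results, and we include proofs in the form that we need. For first-order monotone functions, extending partial models to total ones is also the basis of work on local theory extensions~\cite{SS}.

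\subsection{Background: preorders and zigzags}

In a preorder, $x\leq^+y$ means $x\leq y$, and $x\leq^-y$ means $y\leq x$. We write $x\equiv y$ if both hold. Signs are multiplied as usual. Products of preorders are ordered coordinatewise, and $\I_\kappa$ is the preorder on $\kappa$ points in which all points are equivalent. We call $Q$ a \emph{retract} of $P$ if there are monotone maps $\iota:Q\to P$ and $\pi:P\to Q$ with $\pi\iota=\mathrm{id}$.

\begin{definition}
Let $w=w_1\cdots w_k$ be a word over $\{+,-\}$. A \emph{zigzag of shape $w$} from $x$ to $y$ is a sequence $x=x_0,\ldots,x_k=y$ with $x_{i-1}\leq^{w_i}x_i$ for each $i$. We write $x\zig{w}y$ if there is one. For the empty word, this says that $x=y$.
\end{definition}

Monotone maps preserve $\zig{w}$. The statement $x\zig{w}y$ remains true if we insert a letter into $w$, or contract two adjacent equal letters to one.

\begin{example}\label{ex-alt}
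Let $f_1\leq\cdots\leq f_m$ be functions from $P$ to $Q$, with $f_i$ monotone for odd $i$ and antitone for even $i$. If $x_0\leq x_1\geq x_2\leq\cdots$ is an alternating zigzag of length $m$, then
\[ f_1(x_0)\leq f_1(x_1)\leq f_2(x_1)\leq f_2(x_2)\leq\cdots\leq f_m(x_m). \]
In particular, as noted in~\cite{MI}, $f_1(x)\leq f_2(y)$ whenever $x$ and $y$ have a common upper bound.
\end{example}

\section{Syntax and Semantics}

\subsection{Terms and full structures}

Types are generated from a set of base types $\beta$ by the operation $\sigma\to\tau$. Every type is uniquely of the form $\sigma_1\to\cdots\to\sigma_n\to\beta$, with $n\geq0$. A \emph{tag} for this type is a pair $(i,\varepsilon)$ with $1\leq i\leq n$ and $\varepsilon\in\{+,-\}$.

\begin{definition}
A \emph{signature} is a set of constants, each with a type and a set of tags for that type. The \emph{terms} are the constants and the applications $tu:\tau$ of terms $t:\sigma\to\tau$ to terms $u:\sigma$. The term $tu$ has the tag $(i,\varepsilon)$ iff $t$ has the tag $(i+1,\varepsilon)$. We write $t^\varepsilon$ when $t$ has the tag $(1,\varepsilon)$. An \emph{inequality} is an expression $s\leq t$ with $s$ and $t$ of the same type.
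\end{definition}

The language of~\cite{MI} is the case in which all tags have $i=1$, so that only constants are tagged. Signatures there may also contain inequalities between constants. We count these among the hypotheses.

\begin{definition}
The \emph{full hierarchy} over preorders $(P_\beta)_\beta$ is defined by letting $P_{\sigma\to\tau}$ be the set of all functions $P_\sigma\to P_\tau$, ordered pointwise. An element $p$ of $P_{\sigma_1\to\cdots\to\sigma_n\to\beta}$ \emph{respects} the tag $(i,\varepsilon)$ if
\[ p(x_1)\cdots(x_n)\leq p(y_1)\cdots(y_n) \]
whenever $x_i\leq^\varepsilon y_i$ and $x_l=y_l$ for $l\neq i$. A \emph{full structure} is a full hierarchy together with an element $\sem{f}\in P_\sigma$ for each constant $f:\sigma$, respecting the tags of $f$. We put $\sem{tu}=\sem{t}(\sem{u})$, and we say that $s\leq t$ holds if $\sem{s}\leq\sem{t}$. We write $\Gamma\models s\leq t$ if $s\leq t$ holds in every full model of the set $\Gamma$ of inequalities.
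\end{definition}

\subsection{Proof system}

\begin{figure}[t]
\[
\frac{}{t\leq t}\ \rn{refl}\qquad
\frac{s\leq t\quad t\leq u}{s\leq u}\ \rn{trans}\qquad
\frac{s\leq t}{su\leq tu}\ \rn{point}
\]
\[
\frac{t^+\quad u\leq v}{tu\leq tv}\ \rn{mono}\qquad
\frac{t^-\quad u\leq v}{tv\leq tu}\ \rn{anti}
\]
\caption{The five rules. The assertions $t^+$ and $t^-$ are side conditions.\label{fig-rules}}
\end{figure}

We write $\Gamma\vdash s\leq t$ for derivability from $\Gamma$ by the rules in Figure~\ref{fig-rules}. In the language of~\cite{MI}, this is exactly the basic calculus of that paper. In any full structure, $\sem{t}$ respects the tags of $t$, by induction on $t$. Hence the rules are sound.

\subsection{A lemma on new constants}

The following is a form of the observations in~\cite[Section 2.5]{MI}.

\begin{lemma}\label{lem-new}
Suppose that $\Gamma\vdash s\leq s'$.
\begin{enumerate}
\item Let $\Box$ be a constant not occurring in $\Gamma$. If one of $s,s'$ is $\Box$, so is the other. If one of them has the form $r\Box$, then $s=t\Box$ and $s'=t'\Box$, where $\Gamma\vdash t\leq t'$.
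\item Let $C$ be a set of constants, and call a term \emph{old} if it contains no member of $C$. Assume that in each member of $\Gamma$, both sides are old or neither is. Then the same is true of $s\leq s'$. If $s$ and $s'$ are old, so is every term in the derivation.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on derivations. In (1), only \rn{refl} and \rn{trans} can give an inequality with $\Box$ as one side, and the first assertion follows. For the second, the cases of \rn{refl}, \rn{trans} and \rn{point} are immediate. In \rn{mono} or \rn{anti}, one of $u,v$ is $\Box$. So both are, and $t\leq t$ is derivable.

In (2), each rule preserves the property that both sides or neither are old. For the last assertion, work upward from the root. Every term in a premise is a subterm of a term in the conclusion, except for the middle term of \rn{trans}. That term is old by the first assertion.
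\end{proof}

\section{Completeness for All Full Structures in the Basic Logic}

\subsection{Fences}\label{sec-fences}

\begin{definition}
Let $X$ and $M$ be preorders, and let $A\subseteq X$. A map $p:A\to M$ is \emph{nonexpansive} if, for $a,b\in A$ and all $w$, $a\zig{w}b$ in $X$ implies $p(a)\zig{w}p(b)$. The zigzag in $X$ is allowed to leave $A$. We say that $M$ has the \emph{extension property} if every such map, for all $X$ and $A$, extends to a monotone map $X\to M$.

A monotone map $j:X\to M$ is \emph{faithful on $A$} if, for $a,b\in A$ and all $w$, $j(a)\zig{w}j(b)$ implies $a\zig{w}b$ in $X$. For the empty word, this says that $j$ is one-to-one on $A$.
\end{definition}

The extension property passes to products and retracts, and $\I_\kappa$ has it for $\kappa>0$.

Let $\Z$ be the poset on $\mathbb{N}\cup\{\infty\}$ consisting of the fence
\[ 0\sqsubseteq1\sqsupseteq2\sqsubseteq3\sqsupseteq\cdots \]
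and the isolated point $\infty$. Between numbers, $\leq$ keeps its numerical meaning. The finite subposet $\Z_n=\{0,\ldots,n,\infty\}$ is a retract of $\Z$: send each finite $i>n$ to $n$.

Let $e_i$ be $-$ for even $i$ and $+$ for odd $i$. For $k\leq i$ we have
\begin{equation}\label{eq-speed}
\mbox{if $k\zig{e_k\cdots e_i}z$ in $\Z$, then $z\leq i$.}
\end{equation}
Indeed, the first step cannot leave $k$, and each later step moves by at most one.

\begin{lemma}\label{lem-fence}
$\Z$ has the extension property.
\end{lemma}

\begin{proof}
Let $A\subseteq X$, and let $p:A\to\Z$ be nonexpansive. For $i\in\mathbb{N}$, put
\[ V_i=\{x\in X: a\zig{e_k\cdots e_i}x\mbox{ for some $a\in A$ with $k=p(a)\leq i$}\}. \]
These sets increase with $i$. The set $V_i$ is down-closed for even $i$ and up-closed for odd $i$. Let $q(x)$ be the least $i$ with $x\in V_i$, or $\infty$ if there is none.

Suppose that $x\leq y$ in $X$. If $q(x)<q(y)$, then $q(x)$ is even and $q(y)=q(x)+1$. If $q(y)<q(x)$, then $q(y)$ is odd and $q(x)=q(y)+1$. So $q(x)\sqsubseteq q(y)$ in all cases.

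For $b\in A$, clearly $q(b)\leq p(b)$. If $b\in V_i$, then $p(b)\leq i$, by nonexpansiveness and (\ref{eq-speed}). Hence $q(b)=p(b)$.
\end{proof}

\begin{proposition}\label{prop-embed}
Let $U$ be a nonempty subset of a preorder $S$, and let $\kappa\geq2|U|$. There is a monotone map $S\to\Z^\kappa\times\I_\kappa$ which is faithful on $U$. If $U$ is finite, we may replace $\Z$ by some $\Z_n$.
\end{proposition}

\begin{proof}
For $a\in U$ and $k\in\{0,1\}$, let $q_{a,k}:S\to\Z$ be the extension of the one-point map $a\mapsto k$ constructed in Lemma~\ref{lem-fence}. Use these maps as coordinates, and make any remaining coordinates in $\Z^\kappa$ constant. For the factor $\I_\kappa$, use any map which is one-to-one on $U$. This takes care of the empty word.

Suppose that the images of $a,b\in U$ are joined by a zigzag of nonempty shape $w$. Contract $w$ to an alternating word $e_k\cdots e_i$ with $k\in\{0,1\}$. Then $k\zig{e_k\cdots e_i}q_{a,k}(b)$, so $q_{a,k}(b)\leq i$ by (\ref{eq-speed}). By the definition of $V_i$, we get $a\zig{e_k\cdots e_i}b$, and hence $a\zig{w}b$.

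If $U$ is finite, take $n$ above all finite values $q_{a,k}(b)$ with $a,b\in U$. Composing with the retraction onto $\Z_n$ changes no value on $U$.
\end{proof}

\subsection{The Extension Lemma}

We package an ordered family of tagged functions as a single monotone map.

\begin{definition}
Let $L_1,\ldots,L_n$ be preorders, and let $F$ be a preorder whose elements carry sets of tags $(i,\varepsilon)$ with $i\leq n$. Then $F\otimes(L_1,\ldots,L_n)$ is the set $F\times L_1\times\cdots\times L_n$, with the preorder generated by the following \emph{links}:
\begin{itemize}
\item a $0$-link from $(f,\vec x)$ to $(g,\vec x)$ whenever $f\leq g$;
\item an $i$-link from $(f,\vec x)$ to $(f,\vec y)$ whenever $f$ has a tag $(i,\varepsilon)$, $x_i\leq^\varepsilon y_i$, and $x_l=y_l$ for $l\neq i$.
\end{itemize}
\end{definition}

Thus a map $q$ on this preorder is monotone iff $f\mapsto q(f,\cdot)$ is monotone for the pointwise order and each $q(f,\cdot)$ respects the tags of $f$.

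\begin{example}\label{ex-tensor}
Let $n=1$. Suppose that $F$ is a poset, each element has at most one tag, and each chain contains at most $m$ tagged elements. If $(f,x)\leq(g,y)$ in $F\otimes\Z$, with $x,y\in\mathbb{N}$, then $f\leq g$ and $|x-y|\leq m$. For along a sequence of links, the first coordinate increases. While it is fixed, the second coordinate moves in only one direction of $\sqsubseteq$, and so by at most one. At an untagged element it does not move at all. We use this estimate in Section~\ref{sec-var}.
\end{example}

\begin{lemma}[Extension Lemma]\label{lem-ext}
Let $M$ have the extension property, and let $j:S\to L_1$ be faithful on $U\subseteq S$. For every monotone $p:F\otimes(S,L_2,\ldots,L_n)\to M$, there is a monotone $q:F\otimes(L_1,\ldots,L_n)\to M$ such that
\begin{equation}\label{eq-ext}
q(f,j(u),\vec y)=p(f,u,\vec y)\qquad\mbox{for all $f\in F$, $u\in U$ and $\vec y\in L_2\times\cdots\times L_n$.}
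\end{equation}
\end{lemma}

\begin{proof}
Since $j$ is one-to-one on $U$, (\ref{eq-ext}) defines a partial map. We show that it is nonexpansive. As $p$ is monotone, it is enough to prove, for $u,u'\in U$, that
\[ (f,j(u),\vec y)\zig{w}(f',j(u'),\vec y\,')\quad\mbox{implies}\quad(f,u,\vec y)\zig{w}(f',u',\vec y\,'). \]

Refine the given zigzag to a walk along links. Each $+$ in $w$ becomes a sequence of links traversed forward, and each $-$ a sequence traversed backward. The $L_1$-coordinate changes only at $1$-links. Say there are $k$ of these, and let $x_0=j(u),x_1,\ldots,x_k=j(u')$ be the successive values of that coordinate. If the $l$th $1$-link uses the tag $(1,\varepsilon)$ and is traversed in direction $\delta$, put $v_l=\varepsilon\delta$. Then $x_{l-1}\leq^{v_l}x_l$.

By faithfulness, there is a zigzag $u=u_0,\ldots,u_k=u'$ of shape $v_1\cdots v_k$ in $S$. Replace $x_l$ by $u_l$ on the part of the walk which has passed exactly $l$ of the $1$-links. Each $1$-link becomes a $1$-link traversed in the same direction, by the choice of $v_l$. The other links remain links, since their definition does not depend on the value of this coordinate. The new walk gives the required zigzag of shape $w$.
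\end{proof}

\subsection{Completeness theorem}

\begin{theorem}[Completeness]\label{thm-main}
For every signature and every set $\Gamma$ of inequalities,
\[ \Gamma\models s\leq t\quad\mbox{iff}\quad\Gamma\vdash s\leq t. \]
Moreover:
\begin{enumerate}
\item If $\kappa$ is infinite and the signature has at most $\kappa$ constants, then there is a full structure, with $P_\beta=\Z^\kappa\times\I_\kappa$ for all $\beta$, in which exactly the inequalities derivable from $\Gamma$ hold.
\item If $\Gamma$ is finite and $\Gamma\nvdash s\leq t$, then $s\leq t$ fails in a full model of $\Gamma$ in which every $P_\sigma$ is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
We have already noted soundness. Let $T^0$ be a set of terms which is closed under subterms and contains both sides of every member of $\Gamma$. We build a full model of $\Gamma$ in which an inequality between members of $T^0$ holds only if it is derivable.

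Add a new untagged constant $\Box_\sigma$ of each type $\sigma$. Let $S_\sigma$ be the set of all terms of type $\sigma$ in the larger signature, preordered by derivability from $\Gamma$. Let $\Theta$ consist of the base types and all subexpressions of the types of members of $T^0$. Let $T$ consist of the terms obtained by applying a member of $T^0\cup\{\Box_\sigma:\sigma\in\Theta\}$ to zero or more new constants. Then $T$ is closed under subterms, and $t\Box_\sigma\in T$ whenever $t:\sigma\to\tau$ is in $T$. Put $T_\sigma=T\cap S_\sigma$.

For each base type, Proposition~\ref{prop-embed} gives a preorder $P_\beta$ with the extension property and a monotone map $j_\beta:S_\beta\to P_\beta$ which is faithful on $T_\beta$. Let $(P_\sigma)_\sigma$ be the full hierarchy over these preorders.

\begin{lemma}\label{lem-main}
The maps $j_\beta$ extend to a family of maps $j_\sigma:S_\sigma\to P_\sigma$ such that:
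\begin{enumerate}
\item[(a)] $j_\sigma$ is monotone, and $j_\sigma(t)$ respects the tags of $t$;
\item[(b)] $j_{\sigma\to\tau}(t)(j_\sigma(u))=j_\tau(tu)$ for all $t\in S_{\sigma\to\tau}$ and $u\in T_\sigma$;
\item[(c)] $j_\sigma$ is faithful on $T_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use recursion on types. Suppose that $j_\sigma$ and $j_\tau$ are given, and write $\tau=\sigma_2\to\cdots\to\sigma_n\to\beta$, with $n\geq1$. Define
\[ p:S_{\sigma\to\tau}\otimes(S_\sigma,P_{\sigma_2},\ldots,P_{\sigma_n})\to P_\beta,\qquad p(t,u,\vec y)=j_\tau(tu)(y_2)\cdots(y_n). \]
This map preserves the order along $0$-links by \rn{point}, and along $1$-links by \rn{mono} and \rn{anti}; in both cases we also use that $j_\tau$ is monotone. For $i\geq2$, a tag $(i,\varepsilon)$ of $t$ gives the tag $(i-1,\varepsilon)$ of $tu$, which $j_\tau(tu)$ respects. So $p$ is monotone.

Apply Lemma~\ref{lem-ext} with $j=j_\sigma$ and $U=T_\sigma$ to obtain $q$, and put
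\[ j_{\sigma\to\tau}(t)(x)(y_2)\cdots(y_n)=q(t,x,\vec y). \]
Then (a) holds because $q$ is monotone, and (b) is (\ref{eq-ext}).

For (c), let $t,t'\in T_{\sigma\to\tau}$, and suppose that $j_{\sigma\to\tau}(t)\zig{w}j_{\sigma\to\tau}(t')$. Evaluation at $j_\sigma(\Box_\sigma)$ is a monotone map $P_{\sigma\to\tau}\to P_\tau$. Since $\Box_\sigma\in T$, (b) gives $j_\tau(t\Box_\sigma)\zig{w}j_\tau(t'\Box_\sigma)$. Both of these terms lie in $T_\tau$, so $t\Box_\sigma\zig{w}t'\Box_\sigma$ in $S_\tau$. By Lemma~\ref{lem-new}(1), every term on this zigzag has the form $r\Box_\sigma$, and the terms $r$ form a zigzag of the same shape. Hence $t\zig{w}t'$.
\end{proof}

Interpret each constant $f:\sigma$ by $j_\sigma(f)$. By (a), this gives a full structure. By (b) and induction on terms, $\sem{t}=j_\sigma(t)$ for all $t\in T_\sigma$. So the structure satisfies $\Gamma$, by (a). If $s,t\in T^0$ and $\sem{s}\leq\sem{t}$, then (c) for the word $+$ shows that $s\leq t$ is derivable from $\Gamma$. By Lemma~\ref{lem-new}(2), the derivation does not use the new constants.

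For (1), and hence for completeness, let $T^0$ contain all terms of the original signature; then $|T_\beta|\leq\kappa$. For (2), let $T^0$ consist of the subterms of $s$, $t$ and the terms in $\Gamma$. Then each $T_\beta$ is finite, so each $P_\beta$ may be taken finite.
\end{proof}

\section{Variations and Extensions}\label{sec-var}

\subsection{Full poset structures}

When the base preorders are posets, so are all the $P_\sigma$, and the following rule is sound. It is the rule of~\cite[Section 4.1]{MI}, with an arbitrary term $t$ in place of a constant.
\[ \frac{u\leq v\quad v\leq u}{tu\leq tv}\ \rn{pos} \]

\begin{theorem}
The five rules together with \rn{pos} are complete for full structures over posets. Finite posets suffice when $\Gamma$ is finite.
\end{theorem}

\begin{proof}
Lemma~\ref{lem-new} still holds, with \rn{pos} treated like \rn{mono}. Repeat the proof of Theorem~\ref{thm-main}, omitting the factor $\I_\kappa$ and requiring faithfulness only for nonempty words. All the $P_\sigma$ are now posets.

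In Lemma~\ref{lem-ext}, $j(u)=j(u')$ now gives only $u\equiv u'$. Equality was used twice: to see that (\ref{eq-ext}) is well defined, and for walks with no $1$-links. In both places it suffices that $p(f,u,\vec y)=p(f,u',\vec y)$ whenever $u\equiv u'$; for such a walk, we put $u$ in place of $j(u)$ throughout. The map $p$ of Lemma~\ref{lem-main} has this property, by \rn{pos} and the antisymmetry of $P_\tau$.
\end{proof}

\subsection{Polarity assertions as conclusions}

Here is the counterpart, for arbitrary preorders and arbitrary terms, of the Lyndon-type results in~\cite[Section 4.2]{MI}.

\begin{theorem}
The value $\sem{t}$ respects $(i,\varepsilon)$ in all full models of $\Gamma$ iff there is a term $t'$ with the tag $(i,\varepsilon)$ such that $\Gamma\vdash t\leq t'$ and $\Gamma\vdash t'\leq t$.
\end{theorem}

\begin{proof}
The condition is sufficient by soundness. For necessity, add the constants $\Box_\sigma$, and two more untagged constants $c,d$ of the $i$th argument type of $t$. Let $\Delta=\Gamma\cup\{c\leq d\}$. The only inequalities derivable from $\Delta$ with $c$ or $d$ as a side are $c\leq c$, $c\leq d$ and $d\leq d$.

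Suppose that $\Delta\vdash ra\leq s$, with $a\in\{c,d\}$. We claim that $s=r'a'$, with $a'\in\{c,d\}$ and $\Delta\vdash r\leq r'$. We also claim that if $a\neq a'$, then $\Delta\vdash r\leq r''\leq r'$ for some $r''$ which has the tag $(1,+)$ if $a=c$, and $(1,-)$ if $a=d$. This follows by induction on the derivation. With \rn{refl} and \rn{point}, $a=a'$. With \rn{mono} and \rn{anti}, take $r''=r=r'$. With \rn{trans}, if $a\neq a'$, then one of the two premises passes from $a$ to $a'$ and supplies $r''$.

Now let $r$ be $t$ applied to $i-1$ boxes. By Theorem~\ref{thm-main}, $\Delta$ derives $rc\leq rd$ if $\varepsilon=+$, and $rd\leq rc$ if $\varepsilon=-$. So $\Delta\vdash r\leq r''\leq r$ for some $r''$ with the tag $(1,\varepsilon)$. By repeated use of Lemma~\ref{lem-new}(1), $r''$ is some $t'$ applied to the same boxes, and $\Delta\vdash t\leq t'\leq t$. This $t'$ has the tag $(i,\varepsilon)$. By Lemma~\ref{lem-new}(2), $t'$ and both derivations lie in the original language.
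\end{proof}

\subsection{The complexity of consequence}

In this subsection we use the language of~\cite{MI}, so only constants are tagged. An instance of the consequence problem consists of a finite signature, a finite set $\Gamma$, and an inequality $s^*\leq t^*$.

\begin{theorem}
In this language, deciding whether $\Gamma\models s^*\leq t^*$ is coNP-complete. It is coNP-hard even when all constants have type $\beta$ or $\beta\to\beta$, for a single base type $\beta$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Call a set of words \emph{closed} if it is closed under insertion and contraction of letters. A closed set is generated by at most two words: for each sign, its shortest alternating member that is empty or begins with that sign. Every member has a generator as a subword. We represent the set by the lengths of these generators, in binary. The product of two closed sets is the closure of the set of concatenations. It is associative and distributes over unions. Products, unions and inclusions can be computed from the generators in polynomial time.

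Let $T$ consist of the constants and the subterms occurring in the input. We consider $T\times T$ matrices $R$ of closed sets, with empty entries at pairs of different types. For a sign $\delta$, put
\[ H_\delta(s,s')=\bigcup_{f^\varepsilon}R(s,f)\,(\varepsilon\delta)\,R(f,s'), \]
where the union is over constants and their tags, and the letter $\varepsilon\delta$ stands for its closure. For $v=v_1\cdots v_k$, let $H_v$ be the matrix product $H_{v_1}\cdots H_{v_k}$; for the empty word, let it be $R$. Call $R$ \emph{admissible} if:
\begin{enumerate}
\item[(R1)] $R(s,s)$ contains the empty word; $R(s,t)R(t,u)\subseteq R(s,u)$; and $+\in R(s,t)$ and $-\in R(t,s)$ for each $s\leq t$ in $\Gamma$.
\item[(R2)] $H_v(t,t')\subseteq R(tu,t'u')$ whenever $tu,t'u'\in T$ and $v\in R(u,u')$.
\end{enumerate}
Let $W(s,t)$ be the set of shapes of zigzags from $s$ to $t$ among all terms, preordered by derivability.

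\begin{claim}
$W$ is the least admissible matrix.
\end{claim}

The five rules show that $W$ is admissible. For minimality, define \emph{steps} as follows. The members of $\Gamma$ are the steps of depth $0$. Applying \rn{point}, \rn{mono} or \rn{anti} to a step of depth $d$ gives a step of depth $d+1$. Derivability is the reflexive transitive closure of the steps, so every zigzag refines to a walk along steps, each traversed forward or backward. Let $R$ be admissible. It suffices to show that the word of directions of a walk from $s\in T$ to $s'\in T$ lies in $R(s,s')$. We use induction on the greatest depth in the walk.

Steps of depth $0$ have their ends in $T$. Cutting at these steps and using (R1), we reduce to a walk from $tu\in T$ to $t'u'\in T$ in which each step changes the function part or the argument part. Let the argument changes occur under the constants $f_1^{\varepsilon_1},\ldots,f_k^{\varepsilon_k}$. The arguments form a walk of smaller depth from $u$ to $u'$, with word $v=v_1\cdots v_k$. The function parts form walks of smaller depth between successive members of $t,f_1,\ldots,f_k,t'$, with words $w_0,\ldots,w_k$. By induction, all these words lie in the corresponding entries of $R$. The word of the whole walk is $w_0(\varepsilon_1v_1)w_1\cdots(\varepsilon_kv_k)w_k\in H_v(t,t')$. Now (R2) proves the claim.

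Next we bound the size of $W$. Let $E$ be the least reflexive and transitive relation on $T$ which contains $\Gamma$ and its converse and satisfies the following, for terms in $T$:
\begin{itemize}
\item if $(t,t')\in E$, then $(tu,t'u)\in E$;
\item if $f$ is tagged and $(t,f),(f,t'),(u,u')\in E$, then $(tu,t'u')\in E$.
\end{itemize}
Consider the matrix with all words on the diagonal, all nonempty words at the other pairs of $E$, and empty entries elsewhere. It is admissible, so $W$ is empty outside $E$. Now generate $E$ one pair at a time. Each new pair is joined by a zigzag assembled from at most three earlier ones. So every pair in $E$ is joined by a zigzag of length at most $3^{|T|^2}$, and $W$ has a representation of polynomial size.

Finally, admissibility can be checked in polynomial time. This is clear for (R1). Given (R1), we have $H_\delta\subseteq R$ and $RH_\delta=H_\delta R=H_\delta$, so inserting letters into $v$ can only shrink $H_v$. Thus (R2) need only be checked for the generators $v$ of $R(u,u')$. These are alternating, so $H_v$ can be computed by repeated squaring. The finite lengths that arise are at most a constant multiple of $(|v|+1)(\ell+1)$, where $\ell$ is the largest finite length in $R$.

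By Theorem~\ref{thm-main} and the claim, $\Gamma\not\models s^*\leq t^*$ iff some admissible $R$ of polynomial size has $+\notin R(s^*,t^*)$. This is an NP condition.
\end{proof}

\begin{proof}[Proof of the lower bound]
We make the language do arithmetic on lengths of zigzags. Let $D(x,y)$ be the least $k\geq1$ with $x\zig{(+-)^k}y$, or $\infty$ if there is none. This function satisfies the triangle inequality, and it does not increase when $x$ or $y$ is lowered.

Fix a constant $o:\beta$. For constants $b,c,d:\beta$, let $G_m(b;c,d)$ be the set of inequalities
\[ f_1\leq f_2\leq\cdots\leq f_m,\qquad c\leq f_1o,\qquad d\leq f_1b. \]
Here the $f_i:\beta\to\beta$ are fresh at each use, and they are tagged $+,-,+,\ldots$ in turn. We need two facts; in them we identify constants with their values.
\begin{enumerate}
\item[(G1)] In every model of $G_m(b;c,d)$, $D(c,d)\leq\lceil D(o,b)/m\rceil$.
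\item[(G2)] In $\Z$, let $o=0$, $b=2y$, $c=2k$ and $d=2l$, where $y\geq1$ and $|k-l|\leq\lceil y/m\rceil$. Then the $f_i$ can be interpreted so that $G_m(b;c,d)$ holds.
\end{enumerate}
For (G1), consider a zigzag $x_0,\ldots,x_{2m}$ of shape $(+-)^m$. By Example~\ref{ex-alt}, applied from both ends, $f_m(x_m)$ lies above $f_1(x_0)$ and $f_1(x_{2m})$. Now pad a zigzag from $o$ to $b$ and cut it into such blocks.

For (G2), let $F$ be the tagged chain $f_1<\cdots<f_m$. The points $(f_1,0)$ and $(f_1,2y)$ have no other points below them in $F\otimes\Z$. So from a zigzag of shape $w$ between them, by contracting and dropping an initial $-$ and a final $+$, we get one whose shape is a subword $(+-)^r$ of $w$. Example~\ref{ex-tensor} gives $2y\leq2rm$, and so $r\geq|k-l|$. Hence the map sending the two points to $2k$ and $2l$ is nonexpansive. Its extension by Lemma~\ref{lem-fence} interprets the $f_i$.

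Now take a 3-CNF formula. Following Stockmeyer and Meyer~\cite{SM}, assign the first primes to its variables, and let an integer $x$ make a variable true iff its prime divides $x$. Let $M$ be the product of these primes. A clause forbids certain residues modulo a product of at most three of them. Thus the formula is satisfiable iff some $x$ meets a list of conditions
\begin{equation}\label{eq-incong}
m_i\nmid x+r_i\qquad(0\leq r_i<m_i,\ m_i\mid M),
\end{equation}
where the number of conditions and the numbers $m_i$ are polynomially bounded.

We express these conditions by rounding; compare the hardness proof for rounding recurrences in~\cite{ER}. Let $K$ be the least power of two with $K\geq3M$, and put $h(y)=\lceil(K-1)y/K\rceil$. Then $h(y)=y-1$ for $K\leq y<2K$. Consider the following constraints on a positive integer $x$:
\begin{equation}\label{eq-system}
x\leq K+M,\qquad x\leq h^{r_i+1}\bigl(m_i\lceil(x+r_i)/m_i\rceil\bigr)\quad\mbox{for all $i$}.
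\end{equation}
For $K<x\leq K+M$, every argument of $h$ here lies in $[x,2K)$. So the $i$th constraint says that $x+r_i<m_i\lceil(x+r_i)/m_i\rceil$, which is (\ref{eq-incong}). Hence the formula is satisfiable iff (\ref{eq-system}) has a solution $x>K$.

The right sides of (\ref{eq-system}), and also $z=\lceil x/K\rceil$, are computed by a circuit of polynomial size with gates $x$, $1$, addition, and $\lceil\cdot/m\rceil$ for $m=2$ or $m=m_i$. For this, multiply by doubling and adding, and divide by $K$ by repeated halving. Take a constant $a_g:\beta$ for each gate $g$. Let $\Gamma$ contain:
\begin{itemize}
\item $o\leq b$ and $a_g\leq b$, with $b$ fresh, when $g$ is $1$;
\item $G_1(a_{g''};a_{g'},a_g)$ when $g=g'+g''$;
\item $G_m(a_{g'};o,a_g)$ when $g=\lceil g'/m\rceil$;
\item $G_1(a_g;o,a_x)$ for each constraint $x\leq g$;
\item $\varphi\leq\psi$, for fresh constants $\varphi^+,\psi^-:\beta\to\beta$.
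\end{itemize}
We show that $\Gamma\models\varphi o\leq\psi a_z$ iff the formula is unsatisfiable.

In a model of $\Gamma$, let $\xi=D(o,a_x)$. By (G1) and induction on gates, $D(o,a_g)\leq g(\xi)$. So $\xi$ is finite, by the first constraint, and it solves (\ref{eq-system}). If the formula is unsatisfiable, then $\xi\leq K$, and so $D(o,a_z)=1$. Thus $o$ and $a_z$ have a common upper bound, and $\varphi o\leq\psi a_z$ holds.

If the formula is satisfiable, take a solution $\xi>K$, so that $z(\xi)=2$. In $\Z$, put $o=0$, $b=1$ and $a_g=2g(\xi)$, and use (G2). Let $\varphi$ and $\psi$ be the characteristic functions of the up-set $\{0,1\}$ and the down-set $\{0,1,2\}$. This is a model of $\Gamma$ in which $\varphi(o)=1$ and $\psi(a_z)=\psi(4)=0$.
\end{proof}

\subsection{Marked types}

\emph{Marked types} are built with three arrows, $\marr{+}$, $\marr{-}$ and $\to$. In a \emph{full marked hierarchy} these give all monotone functions, all antitone functions, and all functions, with the pointwise order. Terms are formed by applying a term to an argument of exactly its domain type. A constant whose $i$th arrow is marked $\varepsilon$ must have the tag $(i,\varepsilon)$, and it may have other tags as well.

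\begin{proposition}
For inequalities between terms of the same marked type, Theorem~\ref{thm-main} holds for full marked hierarchies.
\end{proposition}

\begin{proof}
Give each $\Box_\sigma$ the tags required by $\sigma$; Lemma~\ref{lem-new} did not assume that $\Box$ is untagged. Then every term has the tags required by its type. In Lemma~\ref{lem-main}, $q(t,\cdot)$ respects these tags, so its curried form belongs to the marked function space. The rest of the proof is unchanged.
\end{proof}

The system of~\cite{IM14} also compares terms of related types. We need only the simplest case. A \emph{mixed} inequality compares two terms whose types may differ in the mark on the outermost arrow, and it is read pointwise. From here on, constants have only the tags required by their types.

\begin{theorem}\label{thm-noncompact}
Over one base type, there are a countable set $\Gamma$ of mixed inequalities and an inequality $s\leq t$ such that:
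\begin{enumerate}
\item $s\leq t$ holds in every full marked model of $\Gamma$;
\item each finite subset of $\Gamma$ has a full marked model, with a weakly complete base preorder, in which $s\leq t$ fails.
\end{enumerate}
Hence no calculus with finite derivations is sound and complete for arbitrary sets of mixed inequalities, either over all base preorders or over the weakly complete ones.
\end{theorem}

For (2), we first show that weak completeness places very little restriction on spaces of monotone functions. Write $\Mon(P,Q)$ for the preorder of monotone maps from $P$ to $Q$.

\begin{lemma}\label{lem-retract}
Every nonempty preorder $Q$ is a retract of $\Mon(B,B)$ for some weakly complete preorder $B$ which has elements $b_0\leq b_1$ with $b_1\not\leq b_0$.
\end{lemma}

\begin{proof}
\emph{A rigid poset.} Let $A_0=\{a_0\}$. To form $A_{n+1}$, attach to each pair $(x,y)\in A_n^2$ a new \emph{rising} chain of type $\omega_1$ above $x$ and $y$, and a new \emph{falling} chain of the reverse type below $x$ and $y$. Then take the transitive closure. The order on $A_n$ is unchanged. New rising elements lie below no old element, and new falling elements lie above none. The union $A$ is a weakly complete poset. Any element between two elements of $A_n$ belongs to $A_n$, and a rising chain added at stage $n$ is up-closed in $A_n$.

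No rising chain $C$ has an upper bound in $A$. Otherwise, take a bound added as early as possible. It must have been added later than $C$, on a rising chain attached to some $(x,y)$. Every element of $C$ is then below $x$ or $y$, so one of these is an earlier bound.

We claim that a monotone $k:A\to A$ with $k\geq\mathrm{id}$ is the identity. Let $a\in A_{n-1}$, and let $C$ be the rising chain attached to $(a,a)$ at stage $n$. The chain $k[C]$ avoids $a_0$ and meets at most two of the chains added at each stage. So $k$ sends a cofinal subset of $C$ into a single attached chain $C'$, and every element of $C$ lies below an element of $C'$. If $C'$ were added after stage $n$, it would be rising, and one of its two attaching points would bound $C$. Hence $C'\subseteq A_n$, and so $C'=C$. Thus $k(a)$ lies between $a$ and an element of $C$, which forces $k(a)\in C\cup\{a\}$. Using two different values of $n$, we get $k(a)=a$. Dually, $k\leq\mathrm{id}$ implies $k=\mathrm{id}$.

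\emph{The preorder $B$.} Let $B$ be the disjoint union of $L$, $A\times Q$ and $U$. Here $U$ is the set of finite subsets of $A\times Q$, ordered by inclusion, and $L$ is a second copy, ordered by reverse inclusion. A point of $A\times Q$ is below $S\in U$ iff it is below some member of $S$. It is above $S\in L$ iff it is above some member of $S$. All of $L$ is below all of $U$, and there are no other relations between the three parts. Then $B$ is a weakly complete preorder, and we may take any $b_0\in L$ and $b_1\in U$.

\emph{$Q$ is a retract of $\Mon(A,B)$.} Let $J$ be the set of monotone maps of the form $a\mapsto(a,q(a))$. Suppose that $k\in\Mon(A,B)$ lies above a member of $J$. Then $k$ takes no value in $L$. If $k(a)\in U$, choose a rising chain $C$ above $a$. On $C$, the values of $k$ form an increasing $\omega_1$-sequence of finite sets, so there is a largest one, $S$. Every element of $C$ lies below the first coordinate of some member of $S$. Since $S$ is finite, this bounds $C$, which is impossible. So $k$ maps into $A\times Q$, and $k\in J$ by the claim. The dual argument applies to maps below a member of $J$.

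Thus two comparable maps are either both in $J$ or both outside it. Fix $q_0\in Q$. Send $k\in J$ to the second coordinate of $k(a_0)$, and send all other maps to $q_0$. This is a monotone left inverse of the map $y\mapsto(a\mapsto(a,y))$.

\emph{$\Mon(A,B)$ is a retract of $\Mon(B,B)$.} By precomposition, it suffices that $A$ be a retract of $B$. Let $\iota(a)=(a,q_0)$, and let $\pi$ be the first projection on $A\times Q$. For $S\in U$, by recursion on $|S|$, choose $\pi(S)$ above $a_0$ and above the values of $\pi$ on all members and all proper subsets of $S$. This is possible by weak completeness. Define $\pi$ dually on $L$. Then $\pi$ is monotone and $\pi\iota=\mathrm{id}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-noncompact}]
Let $\rho=\beta\marr{+}\beta$. Take constants
\[ f_i,g_i:\rho\marr{e_i}\rho\quad(i\geq1),\qquad h:\rho\to\rho,\qquad \varphi:(\rho\marr{+}\rho)\marr{+}\beta,\qquad\psi:(\rho\marr{+}\rho)\marr{-}\beta, \]
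where, as before, $e_i$ is $+$ for odd $i$ and $-$ for even $i$. Let $\Gamma$ consist of $\varphi\leq\psi$ and, for all $i$,
\[ f_i\leq f_{i+1},\qquad g_i\leq g_{i+1},\qquad f_i\leq h,\qquad g_i\leq h. \]
The inequality $s\leq t$ is $\varphi f_1\leq\psi g_1$. We again identify constants with their values.

(1) In a model of $\Gamma$, choose one point in each connected component of $P_\rho$, and let $r(x)$ be the point chosen in the component of $x$. The function $k=h\circ r$ is constant on components. So it is monotone, and by fullness it lies in $P_{\rho\marr{+}\rho}$. Each $x$ is joined to $r(x)$ by an alternating zigzag which begins with $+$, say of length $m$. By Example~\ref{ex-alt}, $f_1(x)\leq f_m(r(x))\leq k(x)$. Likewise $g_1\leq k$. Therefore
\[ \varphi(f_1)\leq\varphi(k)\leq\psi(k)\leq\psi(g_1). \]

(2) Given a finite subset of $\Gamma$, let $m\geq1$ bound the indices in it. Let $F$ be the poset formed by the two chains $f_1<\cdots<f_m$ and $g_1<\cdots<g_m$ below the top element $h$, tagged according to their types. Let $\N$ be $\Z$ without $\infty$, and put $Y=F\otimes\N$.

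There is no monotone $k:\N\to Y$ such that $k(x)$ lies above both $(f_1,x)$ and $(g_1,x)$ for all $x$. For by Example~\ref{ex-tensor}, we would have $k(x)=(h,y_x)$ with $|x-y_x|\leq m$. The points $(h,y)$ are pairwise incomparable and $\N$ is connected, so $y_x$ would be independent of $x$. This is impossible for large $x$.

Apply Lemma~\ref{lem-retract} to $Q=\N\times Y$, and put $P_\beta=B$. Then $\N$ and $Y$ are retracts of $P_\rho$, say by $\iota_{\N},\pi_{\N}$ and $\iota_Y,\pi_Y$. Interpret each $f\in F$ by the function $x\mapsto\iota_Y(f,\pi_{\N}(x))$. These functions have the required types, and they are ordered as in $F$. For $i>m$, interpret $f_i$ and $g_i$ by constant functions. Now $f_1$ and $g_1$ have no common upper bound $k$ in $P_{\rho\marr{+}\rho}$, since $\pi_Y\circ k\circ\iota_{\N}$ would contradict the previous paragraph.

For $k\in P_{\rho\marr{+}\rho}$, let $\varphi(k)=b_1$ if $f_1\leq k$. Let $\psi(k)=b_1$ if $f_1$ and $k$ have a common upper bound in $P_{\rho\marr{+}\rho}$. Let all other values of $\varphi$ and $\psi$ be $b_0$. Then $\varphi$ is monotone, $\psi$ is antitone, and $\varphi\leq\psi$. But $\varphi(f_1)=b_1\not\leq b_0=\psi(g_1)$.
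\end{proof}

\section{Conclusion}

The five rules capture consequence between variable-free applicative terms in full structures over arbitrary preorders. Products of fences are suitable base preorders because maps into them can be extended, while embedding the terms in them creates no new zigzags.

For marked types with mixed inequalities, two questions remain. Theorem~\ref{thm-noncompact} uses infinitely many hypotheses, so there may still be a natural calculus which is complete for finite $\Gamma$. Its countermodels also depend on pairs of monotone functions with no monotone upper bound. The theorem therefore leaves open what happens under stronger assumptions, for example when every base preorder is a complete lattice.

\end{document}
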